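# AN ITERATIVE PENALTY METHOD WHOSE RATE IS DETERMINED BY KOLMOGOROV WIDTHS

Claude

*Autonomous unpublished manuscript*

This note concerns penalized equations for variational inequalities with radially continuous, strongly monotone operators in a triple $V\subset W\subset V^*$. We give an iterative method whose rate is governed by the widths of the embedding $V\subset W$. Cost is measured in steps, each consisting of one shifted equation and one projection. If the embedding is compact, halving the error bound takes $o(\varepsilon^{-1/2})$ steps as the penalty parameter $\varepsilon$ tends to zero. The corresponding orders are $\varepsilon^{-1}$ in Kovtunenko's theorem [1] and $\varepsilon^{-1/2}$ in the best splitting estimates known to us. For a Hilbert space $V$ we show that the new order cannot be improved, in the worst case, by any deterministic method using such steps.

Let $V$ be a real reflexive Banach space with norm $\|\cdot\|$, dual norm $\|\cdot\|_*$, and pairing $\langle\cdot,\cdot\rangle$. Let $V$ be densely embedded in a Hilbert space $W$ with scalar product $(\cdot,\cdot)$, norm $|\cdot|$, and closed unit ball $\mathbb B$, and let $|v|\le c\|v\|$. Take $f\in V^*$ and a nonempty convex set $K\subset V$ that is closed in $W$. The variational inequality is
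$$\bar u\in K,\qquad \langle A\bar u-f,v-\bar u\rangle\ge0\quad\forall v\in K. \tag{1}$$
Throughout, $A:V\to V^*$ is radially continuous and, for some $M>0$,
$$\langle Av-Aw,v-w\rangle\ge M\|v-w\|^2\quad\forall v,w\in V. \tag{2}$$
The operator need not be Lipschitz or potential.

Let $P$ be the projection of $W$ onto $K$, and put $\beta=I-P$. The projection is characterized by
$$(a-Pa,w-Pa)\le0\quad\forall w\in K. \tag{3}$$
Hence $(\beta(a)-\beta(a'),a-a')\ge|\beta(a)-\beta(a')|^2$, and $P(Pa+t\beta(a))=Pa$ for $t\ge0$. For $\varepsilon>0$ the penalized equation is
$$Au+\varepsilon^{-1}\beta(u)=f. \tag{4}$$
A *step* consists of one evaluation of $P$ and the solution of one equation
$$Av+\tau v=\varphi,\qquad \tau\ge0,\quad \varphi\in V^*. \tag{5}$$
Problems (1), (4), and (5) are uniquely solvable by the Browder–Minty theory [2, Chapter 2].

Put $\varkappa=\varepsilon M/c^2$. By [1, Theorem 1], the iteration $Au^{n+1}+\varepsilon^{-1}u^{n+1}=f+\varepsilon^{-1}Pu^n$ converges to $u$ with the factor $(1+2\varkappa)^{-1/2}$ per step. The Douglas–Rachford method [3], applied in $W$ and suitably tuned, has the factor $(1+\sqrt\varkappa)^{-1}$ [4, Theorem 5.6]. Sharper estimates were obtained recently for potential operators [5, 7] and for general monotone operators [6]. All these improved factors have the form $1-O(\sqrt\varkappa)$. For (1) itself, accelerated primal-dual methods give the error $O(n^{-1})$ in $W$ when $f-A\bar u\in W$ [8, 9].

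These estimates use the embedding only through the constant $c$. We use its Kolmogorov widths:
$$d_k=\inf_{E\subset W,\ \dim E\le k}\ \sup_{\|v\|\le1}\operatorname{dist}_W(v,E),\qquad N(\varepsilon)=\min\{k\ge1:\ d_k\le k\sqrt{\varepsilon M}\}. \tag{6}$$
Always $N(\varepsilon)\le\lceil\varkappa^{-1/2}\rceil$. If the embedding is compact, then $d_k\to0$ and $N(\varepsilon)=o(\varepsilon^{-1/2})$. If $d_k\asymp k^{-s}$, then $N(\varepsilon)\asymp\varepsilon^{-1/(2+2s)}$. For $H_0^m\subset L_2$ on a bounded smooth domain in $\mathbb R^p$ we have $s=m/p$ (see [10] for widths).

Our method uses a Douglas–Rachford step only to cut off a half-space, and then moves to the center of an inscribed ellipsoid. Its ingredients have the following origins. Inequality (9) is a standard splitting estimate in the spirit of [3]. Lemma 2 adapts the method of inscribed ellipsoids [11], with the volume replaced by the relative entropy of Gaussian measures, as in confidence-weighted learning [12]. Test (12) is an accuracy certificate in the sense of [13]. In finite dimensions, cuts generated by resolvents are used in [14], and a regularized cutting-plane potential appears in [15].

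Fix an integer $N\ge1$, a number $\gamma$, and a selfadjoint operator $D$ in $W$ such that
$$0<\gamma\le\varepsilon N,\quad D\ge I,\quad \operatorname{rank}(D-I)\le N,\quad |D^{-1}v|^2\le3N\gamma M\|v\|^2\ \ \forall v\in V. \tag{7}$$
With $u$ the solution of (4), put
$$b=\varepsilon^{-1}\beta(u),\qquad z^*=u-\gamma b,\qquad \mathcal E(v,q)=\big(\gamma M\|v-u\|^2+\gamma\varepsilon|q-b|^2\big)^{1/2}.$$
The step at a point $z\in W$ computes $v$, $q$, and $F$ from
$$Av+\gamma^{-1}v=f+\gamma^{-1}z,\qquad q=\frac{\beta(2v-z)}{\gamma+\varepsilon},\qquad F=z-v+\gamma q. \tag{8}$$

**Lemma 1.** *The elements* (8) *satisfy*
$$(F,z-z^*)\ge|F|^2+\mathcal E(v,q)^2. \tag{9}$$
*Moreover, for all $v\in V$ and $q\in W$,*
$$|D^{-1}(v-\gamma q-z^*)|\le2\sqrt N\,\mathcal E(v,q). \tag{10}$$

PROOF. Put $p=(v-z)/\gamma=f-Av$ and $w=2v-z-\gamma q$. Then $w=P(2v-z)+\varepsilon q$, so $\beta(w)=\varepsilon q$. Also,
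$$F=v-w=\gamma(q-p),\qquad z-z^*-F=w-u-\gamma(p-b).$$
Therefore,
$$(F,z-z^*-F)=\gamma(q-p,w-u)-\gamma(v-w,p-b)=\gamma(q-b,w-u)-\gamma(p-b,v-u).$$
By (3), $(q-b,w-u)\ge\varepsilon|q-b|^2$. Since $p-b=Au-Av$, inequality (2) gives $-(p-b,v-u)\ge M\|v-u\|^2$. This proves (9).

By (7), the left side of (10) is at most $\sqrt{3N}\sqrt{\gamma M}\,\|v-u\|+\sqrt N\sqrt{\gamma\varepsilon}\,|q-b|$. Cauchy's inequality completes the proof. ∎

By a *pair* $(m,X)$ we mean a vector $m\in W$ and a positive definite selfadjoint operator $X$ in $W$ such that $X-I$ has finite rank. Put
$$\Psi(m,X)=|m|^2+\operatorname{tr}\psi(X),\qquad \psi(x)=x^2-1-2\ln x.$$
The function $\psi$ is convex and nonnegative, vanishes at $1$, and decreases on $(0,1]$. The ellipsoid $m+X\mathbb B$ lies in the half-space $\{\xi:(h,\xi)\le\theta\}$ if and only if
$$(h,m)+|Xh|\le\theta. \tag{11}$$

**Lemma 2.** *Let the ellipsoids of the pairs $(m,X)$ and $(m',X')$ lie in an intersection $\Omega$ of finitely many closed half-spaces. Suppose that $(h_0,m'-m)+|X'h_0|\le0$ for some $h_0\ne0$. Then $\Omega$ contains the ellipsoid of a pair $(m'',X'')$ with*
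$$\Psi(m'',X'')\le\tfrac12\Psi(m,X)+\tfrac12\Psi(m',X')-\ln\tfrac98 .$$

PROOF. We work in a finite-dimensional subspace containing $m$, $m'$, $h_0$, the normals of the half-spaces, and the ranges of $X-I$ and $X'-I$. On its orthogonal complement we take $X''=I$. On this subspace,
$$\Psi(m,X)=|m|^2+\operatorname{tr}(X^2-I)-\ln\det X^2.$$
Write $X'^2=TT^*$ and $X^2=T\Lambda^2T^*$, where $T$ is invertible and $\Lambda$ is diagonal with entries $\lambda_j>0$. Put
$$m''=\tfrac12(m+m'),\qquad d=\tfrac12(m'-m),\qquad G=T\Lambda T^*.$$
Then $|m''|^2+|d|^2=\frac12(|m|^2+|m'|^2)$, $G\le\frac12(X^2+X'^2)$, and $\det G=\det X\det X'$.

Suppose first that some $\lambda_j\ge2$. Define $X''^2=\frac14T(I+\Lambda)^2T^*$. Then $|X''h|\le\frac12(|Xh|+|X'h|)$, so the inequalities (11) are preserved. Furthermore,
$$X''^2\le\tfrac12(X^2+X'^2),\qquad \frac{\det X''^2}{\det G}=\prod_j\frac{(1+\lambda_j)^2}{4\lambda_j}\ge\frac98,$$
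which gives the claim.

Suppose now that all $\lambda_j<2$. Define $X''^2=G+d\otimes d$. For a half-space of $\Omega$ put $\theta'=\theta-(h,m'')$. By (11), $\theta'+(h,d)\ge|Xh|$ and $\theta'-(h,d)\ge|X'h|$. Thus $\theta'\ge0$ and
$$\theta'^2-(h,d)^2\ge|\Lambda T^*h|\,|T^*h|\ge(Gh,h).$$
This is (11) for $(m'',X'')$. Finally, $\operatorname{tr}X''^2=\operatorname{tr}G+|d|^2$ and
$$\frac{\det X''^2}{\det G}=1+(G^{-1}d,d)\ge1+\frac{(h_0,d)^2}{(Gh_0,h_0)}\ge1+\frac{|X'h_0|^2/4}{2|X'h_0|^2}=\frac98 .$$
The claim follows in this case too. ∎

We now describe the method. It starts from $u^0\in V$, $b^0\in W$, and a positive number $\delta_0\ge\mathcal E(u^0,b^0)$, and proceeds in stages $i=0,1,\dots$. At stage $i$ put
$$\delta_i=2^{-i}\delta_0,\quad \sigma_i=\tfrac23\delta_i,\quad a_i=u^i-\gamma b^i,\quad C_i=\{z:|D^{-1}(z-a_i)|\le2\sqrt N\delta_i\}.$$
Suppose that $n$ steps (8) have been made in all stages so far, at points $z_t$ and with results $v_t,q_t,F_t$. If some $F_t=0$, then $(v_t,q_t)=(u,b)$ by (9), and we stop with the exact solution. Otherwise put
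$$g_t=F_t/|F_t|,\qquad \Omega_n=\{z\in W:(g_t,z-z_t)\le0,\ 1\le t\le n\},\qquad\Omega_0=W.$$
Check whether there are weights $\alpha_1,\dots,\alpha_n\ge0$ with sum $1$ such that
$$\sum_t\alpha_t(g_t,z_t-a_i)+2\sqrt N\delta_i\Big|D\sum_t\alpha_tg_t\Big|\le\delta_i. \tag{12}$$
For $n=0$ there are none. If such weights exist, put $(u^{i+1},b^{i+1})=\sum_t\alpha_t(v_t,q_t)$ and pass to stage $i+1$, keeping all the half-spaces. If they do not exist, consider
$$\Phi_i(n)=\inf\{\Psi(m,X):\ a_i+\sigma_iD(m+X\mathbb B)\subset\Omega_n\}. \tag{13}$$
Choose a pair admissible in (13) with $\Psi(m,X)\le\Phi_i(n)+1/30$, make the step (8) at $z_{n+1}=a_i+\sigma_iDm$, and repeat the test.

**Lemma 3.** *Under conditions* (7), *$\mathcal E(u^i,b^i)\le2^{-i}\delta_0$ for all $i$, and $(u^i,b^i)$ is obtained after at most $265Ni+10\ln\det D$ steps.*

PROOF. By (9), $(g_t,z_t-z^*)\ge2\mathcal E(v_t,q_t)$. In particular, $z^*\in\Omega_n$ for all $n$. If $\mathcal E(u^i,b^i)\le\delta_i$, then $z^*\in C_i$ by (10). The left side of (12) equals $\max_{z\in C_i}\sum_t\alpha_t(g_t,z_t-z)$. Since $\mathcal E$ is convex, (12) yields
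$$\mathcal E(u^{i+1},b^{i+1})\le\tfrac12\sum_t\alpha_t(g_t,z_t-z^*)\le\delta_{i+1}.$$
This proves the error bound.

To count the steps, suppose that test (12) fails at stage $i$ after $n$ steps. By the minimax theorem, there is $y\in C_i$ with $(g_t,z_t-y)>\delta_i$ for all $t\le n$. Hence $y+\delta_i\mathbb B\subset\Omega_n$. The pair $m=\sigma_i^{-1}D^{-1}(y-a_i)$, $X=D^{-1}$ is then admissible in (13), and so
$$\Phi_i(n)\le9N+2\ln\det D. \tag{14}$$
In particular, the method is well defined. We show by induction on $n$ that, whenever step $n+1$ is made at stage $i$,
$$\Phi_i(n)\ge n/5-53Ni. \tag{15}$$
This is clear for $n=0$. Let $n\ge1$, and let step $n$ be made at stage $j\le i$.

Suppose that $j=i$. In the coordinates $\xi=\sigma_i^{-1}D^{-1}(z-a_i)$, apply Lemma 2 to $\Omega_{n-1}$, the pair that produced $z_n$, an arbitrary pair admissible for $\Phi_i(n)$, and $h_0=Dg_n$. We obtain
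$$\Phi_i(n)\ge\Phi_i(n-1)+2\ln\tfrac98-\tfrac1{30}\ge\Phi_i(n-1)+\tfrac15,$$
and (15) follows.

Suppose that $j<i$. It suffices to prove that
$$\Phi_l(n-1)\le\Phi_{l+1}(n-1)+52N,\qquad j\le l<i. \tag{16}$$
Indeed, (16) and the induction hypothesis give
$$\Phi_i(n)\ge\Phi_i(n-1)\ge(n-1)/5-53Nj-52N(i-j)\ge n/5-53Ni.$$

The test failed before step $n$, so there is $y\in C_j$ with $y+\delta_j\mathbb B\subset\Omega_{n-1}$. Put $y_l=z^*+2^{j-l}(y-z^*)$. Since $z^*\in C_j\cap\Omega_{n-1}$,
$$y_l+\delta_l\mathbb B\subset\Omega_{n-1},\qquad |D^{-1}(y_l-z^*)|\le4\sqrt N\delta_l.$$
Let $(m,X)$ be admissible for $\Phi_{l+1}(n-1)$. We may assume that $X\le I$, because replacing the eigenvalues greater than $1$ by $1$ shrinks the ellipsoid and decreases $\Psi$. Let $Q$ be the orthogonal projection onto $\ker(D-I)$, and put
$$X'=\tfrac14X+\tfrac34Q,\qquad m'=\tfrac14m+\sigma_l^{-1}D^{-1}\big(\tfrac12(a_{l+1}+y_l)-a_l\big).$$
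For $\xi\in\mathbb B$, the point $a_l+\sigma_lD(m'+X'\xi)$ is the midpoint of $a_{l+1}+\sigma_{l+1}D(m+X\xi)$ and $y_l+\delta_lQ\xi$. Thus $(m',X')$ is admissible for $\Phi_l(n-1)$. Comparing each of $a_{l+1}$, $y_l$, and $a_l$ with $z^*$, we find $|m'|\le\frac14|m|+\frac{27}4\sqrt N$. By Cauchy's inequality,
$$|m'|^2\le|m|^2+\tfrac{16}{15}\big(\tfrac{27}4\big)^2N\le|m|^2+49N.$$

It remains to compare the traces. Let $k=\operatorname{rank}(I-Q)\le N$. Let $x_p$ and $x'_p$ be the eigenvalues of $X$ and $X'$, in increasing order, on the sum of the ranges of $X-I$ and $I-Q$. They lie in $(0,1]$. We have $X'\ge X/4$, and $X'$ differs from $(X+3I)/4$ by an operator of rank $k$. The Courant–Fischer principle therefore gives
$$x'_p\ge x_p/4,\qquad x'_{p+k}\ge(x_p+3)/4\ge\max\{x_p,3/4\}.$$
Since $\psi(x/4)\le\psi(x)+2\ln4$, it follows that
$$\operatorname{tr}\psi(X')\le\sum_{p\le k}\big(\psi(x_p)+2\ln4\big)+k\psi(3/4)+\sum_{p>k}\psi(x_p)\le\operatorname{tr}\psi(X)+3N.$$
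This proves (16), and hence (15).

By (14) and (15), if step $n+1$ is made at stage $i$, then
$$n+1\le265Ni+45N+1+10\ln\det D\le265N(i+1)+10\ln\det D.$$
So stage $i$ ends within this number of steps. ∎

**Theorem 1.** *Let $N=N(\varepsilon)$ be given by* (6), *and put $\lambda=\max\{1,\ c/(N\sqrt{\varepsilon M})\}$. Let $u^0\in V$ and $r>0$ satisfy $\|f-Au^0-\varepsilon^{-1}\beta(u^0)\|_*\le r$, and put $b^0=\varepsilon^{-1}\beta(u^0)$. Then $\gamma$, $D$, and $\delta_0$ can be chosen, depending only on $V$, $W$, $M$, $\varepsilon$, and $r$, so that*
$$\|u-u^i\|\le2^{-i}M^{-1}r$$
*and $u^i$ is obtained after at most $N(265i+10\ln\lambda)$ steps* (8). *In particular, $n$ such steps yield an element $\hat u^n$ with*
$$\|u-\hat u^n\|\le2\lambda^{1/30}\exp\Big(-\frac n{400N(\varepsilon)}\Big)\frac rM. \tag{17}$$

PROOF. By (6), there is an orthogonal projection $\Pi$ in $W$ of rank at most $N$ with $|v-\Pi v|^2\le2N^2\varepsilon M\|v\|^2$ on $V$. Take $\gamma=\varepsilon N$ and $D=I+(\lambda-1)\Pi$. Then
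$$|D^{-1}v|^2=\lambda^{-2}|\Pi v|^2+|v-\Pi v|^2\le3N^2\varepsilon M\|v\|^2.$$
So (7) holds, and $\ln\det D\le N\ln\lambda$.

Pair the residual at $u^0$ with $u-u^0$. By (2)–(4),
$$M\|u^0-u\|^2+\varepsilon|b^0-b|^2\le r\|u^0-u\|.$$
Hence $\|u^0-u\|\le r/M$ and $\mathcal E(u^0,b^0)^2\le\gamma r^2/M$. Lemma 3 with $\delta_0=r\sqrt{\gamma/M}$ gives the first assertion. For (17), take $\hat u^n=u^i$ with $i=\max\{0,\lfloor(n/N-10\ln\lambda)/265\rfloor\}$. ∎

REMARK 1. For a compact embedding, both $N$ and $N\ln\lambda$ are $o(\varepsilon^{-1/2})$. On a plane domain with $W=L_2$, we have $N(\varepsilon)\asymp\varepsilon^{-1/3}$ for a membrane ($V=H_0^1$) and $N(\varepsilon)\asymp\varepsilon^{-1/4}$ for a plate ($V=H_0^2$).

REMARK 2. One may keep the operator $A+\varepsilon^{-1}I$ of [1] and change only the right-hand sides. Take $\gamma=\varepsilon$, $N=\min\{k\ge1:d_k^2\le k\varepsilon M\}$, and $\lambda=\max\{1,c/\sqrt{N\varepsilon M}\}$. The same construction satisfies (7), so the conclusions of Theorem 1 hold with these $N$ and $\lambda$. For a plate this gives $N\asymp\varepsilon^{-1/3}$.

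We next show that $N(\varepsilon)$ is the correct order. The argument uses a resisting oracle in the manner of Nemirovsky and Yudin [16]. Since the dimension available to it is fixed while $n$ is arbitrary, the construction is repeated on a sequence of scales. In the next lemma, $|\cdot|$ and $(\cdot,\cdot)$ refer to $\mathbb R^k$.

**Lemma 4.** *Let $k,L\ge1$. Suppose that a deterministic procedure asks $Lk$ successive questions about a maximal monotone relation $\Gamma\subset\mathbb R^k\times\mathbb R^k$. A question consists of $z\in\mathbb R^k$ and $0<\eta\le1/(400k)$, and its answer is the element $(x,g)\in\Gamma$ with $x+\eta g=z$. Then there are two maximal monotone relations $\Gamma_\pm$ that give the same answers, and points $x_\pm$, such that*
$$(x_\pm,-x_\pm)\in\Gamma_\pm,\qquad|x_+-x_-|=2\sqrt k\,100^{-L},\qquad |g|\le202k\quad\forall(x,g)\in\Gamma_\pm.$$

PROOF. Take finitely many affine functions $\ell_a$ and a skew-symmetric matrix $S$ with the same indices. Given $x$ and a probability vector $p$, call $\ell_a(x)-(Sp)_a$ the *score* of $a$. Let $\Gamma$ consist of all $(x,\sum_ap_a\nabla\ell_a)$ for which $p$ is supported on indices of maximal score.

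For two elements of $\Gamma$, adding the maximality conditions gives
$$(g-g',x-x')\ge(p-p')^{T}S(p-p')=0.$$
For $z\in\mathbb R^k$ and $\eta>0$, the scores at $x=z-\eta\sum_ap_a\nabla\ell_a$ depend continuously on $p$. A variational inequality with a continuous map on a simplex is solvable, so some $p$ is supported on the maximal scores. Thus $x+\eta g=z$ has a solution in $\Gamma$, unique by monotonicity, and $\Gamma$ is maximal monotone.

We now specify the functions. Put $h_i=100^{-i}$ and $w_i=100kh_i$. For each $i=0,\dots,L$, let $\nu_{i1},\dots,\nu_{ik}$ be an orthonormal basis of signed coordinate vectors, to be chosen below. Define $o_0=0$, $B_0=0$, and
$$o_{i+1}=o_i-h_i\sum_t\nu_{it},\qquad B_{i+1}(x)=B_i(x)+\tfrac52w_ih_i-(o_{i+1}-o_i,x-o_{i+1}).$$
Then $\nabla B_i=-o_i$. The *outer* functions of level $i\le L+1$ are
$$B_i(x)+2w_i(\nu,x-o_i),$$
where $\nu$ runs over all $2k$ signed coordinate vectors. The *inner* functions of level $i\le L$ are
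$$B_i(x)+w_i\big((\nu_{it},x-o_i)+3h_i\big),\qquad t=1,\dots,k.$$
For inner functions $t$ and $t'$ of the same level $i$, the entry of $S$ in row $t$ and column $t'$ is $\frac14w_ih_i\operatorname{sign}(t-t')$. All other entries are zero. Every gradient has norm at most $2\sqrt k+200k\le202k$.

Write $\rho_i=|x-o_i|_\infty$. The largest outer score of level $i$ is $B_i+2w_i\rho_i$, and
$$|\rho_{i+1}-\rho_i|\le h_i,\qquad|B_{i+1}-B_i-2.5w_ih_i|\le0.01w_i\rho_{i+1}.$$
The following two facts hold for every $p$ and every choice of the bases.

(a) *If $\rho_i\le3h_i$, all scores of levels $l<i$ are less than $B_i$.* Indeed, downward induction gives $\rho_{l+1}\le3h_{l+1}=0.03h_l$ for all $l<i$. So every score of level $l$ is at most
$$B_l+w_l(2\rho_{l+1}+2.25h_l)\le B_l+2.31w_lh_l<B_{l+1}.$$
In particular, $B_l<B_{l+1}$ for all $l<i$, and (a) follows.

(b) *All scores of levels greater than $i$ are at most $B_i+w_i(2.54h_i+0.03\rho_i)$.* Indeed, the scores of level $l$ are at most $U_l=B_l+w_l(2\rho_l+4h_l)$, and
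$$U_{l+1}\le B_l+w_l(2.54h_l+0.03\rho_l)\le U_l.$$

By (a), the outer functions of level $L+1$ have maximal score at $x=o_{L+1}$. Giving them equal weights shows that $(o_{L+1},-o_{L+1})\in\Gamma$.

The bases are chosen as the questions arrive. Let $(z,\eta)$ be question number $ik+t$, where $0\le i<L$ and $1\le t\le k$. Put $y=z+\eta o_i-o_i$. Among the signed coordinate vectors orthogonal to $\nu_{i1},\dots,\nu_{i,t-1}$, choose $\nu_{it}$ to maximize $(\nu,y)$. The functions now determined are those of levels below $i$, the outer functions of level $i$, and its first $t$ inner functions. Answer the question using only these functions, obtaining $x$ and $p$. We claim that, however the construction is completed, no other function has a larger score at $(x,p)$. The answer then remains correct.

If $\rho_i\ge3h_i$, the remaining inner scores of level $i$ are at most $B_i+w_i(\rho_i+3h_i)\le B_i+2w_i\rho_i$. The same bound holds for the higher levels by (b). This proves the claim in this case.

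Let $\rho_i<3h_i$. By (a), $p$ is supported on level $i$. Denote its inner weights by $p_1,\dots,p_t$. Then
$$x-o_i=y-\eta w_i\Big(2\pi+\sum_{t'\le t}p_{t'}\nu_{it'}\Big),$$
where $\pi$ is a nonnegative combination of signed coordinate vectors $\nu$ with $(\nu,x-o_i)=\rho_i$. Let $\xi$ be the largest of $0$ and the numbers $(\nu_{it'},x-o_i)$, $t'>t$. If one of the latter is positive, then $-\nu_{it'}$ does not occur in $\pi$, and so
$$(\nu_{it'},x-o_i)\le(\nu_{it'},y)\le(\nu_{it},y).$$
Since also $(\nu_{it},y)\ge0$, we have $\xi\le(\nu_{it},y)$. Consequently,
$$(\nu_{it},x-o_i)\ge\xi-\eta w_ip_t\ge\xi-h_ip_t/4.$$
Indeed, the left side equals $\rho_i\ge\xi$ if $\nu_{it}$ occurs in $\pi$, and is at least $(\nu_{it},y)-\eta w_ip_t$ otherwise.

Put $\theta=p_1+\dots+p_t\le1$. The component of $Sp$ for the $t$th inner function is $w_ih_i(\theta-p_t)/4$, so its score is at least
$$B_i+w_i(\xi+3h_i-h_i\theta/4).$$
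This number bounds the remaining inner scores of level $i$, whose components of $Sp$ equal $w_ih_i\theta/4$. It is also at least $B_i+2.75w_ih_i$, and therefore bounds the scores of the higher levels by (b). The claim is proved.

After $Lk$ questions the basis of level $L$ is still free. Taking the standard basis or its negative gives $\Gamma_\pm$, with $x_\pm$ the corresponding points $o_{L+1}$. ∎

Fix $V$, $W$, $M$, $\varepsilon$, and $r>0$, and consider all problems (4) with $\|f-A(0)-\varepsilon^{-1}\beta(0)\|_*\le r$. A *deterministic $n$-step method* knows the fixed data and $f$. It learns about $A$ and $K$ only through $n$ equations (5) and $n$ projections, whose arguments and shifts it chooses adaptively. Its other computations are unrestricted. Let $\Delta_n$ be the infimum, over all such methods, of the worst-case error in $V$.

**Theorem 2.** *If $V$ is a Hilbert space and $N=N(\varepsilon)>1200$, then*
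$$\exp\Big(-\frac{12000}N\Big)\le\liminf_{n\to\infty}\Delta_n^{1/n}\le\limsup_{n\to\infty}\Delta_n^{1/n}\le\exp\Big(-\frac1{400N}\Big).$$

PROOF. The upper bound follows from (17) with $u^0=0$.

For the lower bound, put $k=\lfloor(N-1)/1200\rfloor\ge N/2400$ and $d=1200k\sqrt{\varepsilon M}$. By (6), $d_{N-1}>d$. Consider the selfadjoint operator in $V$ with quadratic form $|v|^2$. Its spectral subspace for $(d^2,\infty)$ has dimension at least $N$, since otherwise $d_{N-1}\le d$. Hence there is a subspace $E\subset V$ of dimension $2k$ on which $|v|\ge d\|v\|$.

Identify $(E,|\cdot|)$ with $\mathbb R^k\times\mathbb R^k$. Write the elements of $V$ as $v=(y,y',v_1)$, where $v_1$ is orthogonal to $E$ in $W$. Put
$$\mu=\frac{2M}{d^2},\qquad\omega=800k,\qquad\chi=\frac{\omega^2\varepsilon\mu}{1+\varepsilon\mu}<1,\qquad\zeta=(1+\chi)(1-\omega^{-1})<2.$$
For a maximal monotone $\Gamma$, define $G(y)=g$, where $(x,g)\in\Gamma$ and $x+g/\omega=y$. This Yosida approximation is monotone and Lipschitz. Take $f=0$, $K=\{(y,0,0):y\in\mathbb R^k\}$, and
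$$\langle Av,\tilde v\rangle=\mu\big(y+\zeta G(y)+\omega y',\tilde y\big)+\mu(y'-\omega y,\tilde y')+2M(v_1,\tilde v_1)_V .$$
The operator $A$ is continuous. It satisfies (2), because
$$\mu|v-v_1|^2+2M\|v_1\|^2\ge2M\big(\|v-v_1\|^2+\|v_1\|^2\big)\ge M\|v\|^2.$$

The projection $P$ does not depend on $\Gamma$, and neither does the component $v_1$ of the solution of (5). Put $t=1+\tau/\mu$ and eliminate $y'$ from (5). This leaves an equation $y+\eta'G(y)=z$, where $z$ is known and
$$\eta'=\zeta/(t+\omega^2/t)\le1/\omega.$$
So, whatever the shift, (5) is solved by one question of Lemma 4, with $\eta=\eta'+1/\omega\le1/(400k)$.

Given an $n$-step method, apply Lemma 4 with $L=\lceil n/k\rceil$, adding idle questions if necessary. The method returns the same element for $\Gamma_+$ and $\Gamma_-$. Substitution shows that the corresponding solutions of (4) are
$$u_\pm=(y_\pm,\ \chi y_\pm/\omega,\ 0),\qquad y_\pm=(1-\omega^{-1})x_\pm,$$
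since $G(y_\pm)=-x_\pm$. Thus $\|u_+-u_-\|\ge c^{-1}\sqrt k\,100^{-L}$, and on one of the two problems the error is at least half of this number.

For both problems the residual at zero is at most $r_0=404c\mu k$, which does not depend on $n$. Replacing $A$ throughout by $v\mapsto\theta A(v/\theta)$, with $\theta=r/r_0$, preserves (2) and multiplies solutions and residuals by $\theta$. Hence $\Delta_n\ge C^{-1}100^{-n/k}$ with $C$ independent of $n$. It remains to note that $k^{-1}\ln100\le12000/N$. ∎

REMARK 3. If $\dim V=\infty$, then all $d_k>0$, so $N(\varepsilon)>1200$ for all small $\varepsilon$. An evaluation of $A$ is also one question of Lemma 4. The lower bound therefore persists if such evaluations are allowed and counted as steps.

We return to inequality (1) and let $\varepsilon$ decrease during the computation. The lower bound in the next theorem uses a chain of hidden directions, a device familiar from [16, 17].

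**Theorem 3.** *Suppose that $d_k\le c_0(k+1)^{-s}$ for all $k\ge0$, where $s>0$. Consider the problems* (1) *for which $\bar b=f-A\bar u$ belongs to $W$ and $|\bar b|\le R$, with $R>0$ given.*

(i) *For every $n\ge1$, at most $n$ steps yield an element $\hat u$ with*
$$\|\bar u-\hat u\|\le C_s\,c_0RM^{-1}n^{-1-s},$$
*where $C_s$ depends only on $s$.*

(ii) *Suppose in addition that $V$ is a Hilbert space and that $d_k\ge c_1(k+1)^{-s}$ for all $k$, with $c_1>0$. Then every deterministic $n$-step method has error at least $C^{-1}RM^{-1}n^{-1-s}$ on one of these problems, where $C=C(s,c_0,c_1)$. This holds even if $f=0$, the operator is fixed by $\langle Av,w\rangle=M(v,w)_V$, and $K$ is an affine subspace.*

PROOF. (i) We start with the usual estimate of the penalty error. By (1) and (3), $(\bar b-b,Pu-\bar u)\le0$. Since $u=Pu+\varepsilon b$,
$$M\|u-\bar u\|^2\le(\bar b-b,u-\bar u)\le\varepsilon(\bar b-b,b)\le\varepsilon\big(R|b|-|b|^2\big).$$
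Therefore,
$$|b|\le R,\qquad\|u-\bar u\|\le\tfrac12R\sqrt{\varepsilon/M}. \tag{18}$$

For each $l\ge0$ choose a subspace $E_l$ of dimension less than $2^l$ with $\operatorname{dist}_W(v,E_l)\le2c_02^{-ls}\|v\|$ on $V$. Let $\Pi_l$ be the orthogonal projection onto $E_0+\dots+E_l$. Then $\Pi_0=0$ and $\operatorname{rank}\Pi_l<2^{l+1}$. For $\varepsilon=\varepsilon_j=4^{-j}c_0^2/M$ put
$$m=\Big\lceil\frac j{1+s}\Big\rceil,\quad N=2^{m+1},\quad\gamma=\varepsilon N,\quad D=I-\Pi_m+\sum_{l<m}2^{(m-l)(1+s)}(\Pi_{l+1}-\Pi_l).$$
Since $|(\Pi_{l+1}-\Pi_l)v|\le|v-\Pi_lv|$, we have
$$|D^{-1}v|^2\le\tfrac{16}3c_0^24^{-ms}\|v\|^2\le3N^2\varepsilon M\|v\|^2,$$
so (7) holds. Also,
$$\ln\det D\le(1+s)\ln2\sum_{l<m}2^{l+1}(m-l)\le2(1+s)N.$$

We construct elements $w^j$ with
$$\|w^j-\bar u\|\le R\sqrt{\varepsilon_j/M}=2^{-j}c_0R/M.$$
The solution of $Aw^0=f$ has this property, because $M\|w^0-\bar u\|^2\le(\bar b,w^0-\bar u)$ and $d_0\le c_0$. Given $w^{j-1}$, take $\varepsilon=\varepsilon_j$. By (18), $\mathcal E(w^{j-1},0)^2\le(\frac{25}4+1)\gamma\varepsilon R^2$. Run three stages of the method from $(w^{j-1},0)$ with $\delta_0=4R\sqrt{\gamma\varepsilon}$, and put $w^j=u^3$. Lemma 3 gives $\|w^j-u\|\le\frac12R\sqrt{\varepsilon/M}$, and (18) completes the induction.

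Passing from $w^{j-1}$ to $w^j$ costs at most $(815+20s)N$ steps, with $N\le4\cdot2^{j/(1+s)}$. Hence $w^j$ is obtained after at most $C'_s2^{j/(1+s)}$ steps in all. The last $w^j$ completed within $n$ steps satisfies (i).

(ii) For a compact embedding of Hilbert spaces, the widths are its singular numbers [10, Chapter IV]. Thus there are $\varphi_0,\varphi_1,\ldots\in V$, orthonormal in $W$, with $A\varphi_j=Md_j^{-2}\varphi_j$. Put $k=2n$, choose $l\ge4k$ with $4k^{3/2}d_l\le d_{4k}$, and let
$$E=\operatorname{span}\{\varphi_j:2k\le j<4k\},\qquad H=\operatorname{span}\{\varphi_j:l\le j<l+2k\}.$$
Take $W$-orthonormal systems $x_1,\dots,x_k\in E$ and $y_1,\dots,y_k\in H$, and put $x_0=y_0=0$. The vectors $a_j=x_j+y_j-x_{j-1}+y_{j-1}$ are mutually orthogonal, and $|a_j|\le2$. Define
$$K=\{v\in E\oplus H:\ (a_1,v)=1,\ (a_j,v)=0\ \text{for }2\le j\le k\}.$$
With $\Pi$ the orthogonal projection onto $E\oplus H$,
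$$Pz=\Pi z+\tfrac12a_1-\sum_j|a_j|^{-2}(z,a_j)a_j.$$

When the method asks for $Pz_t$, choose $x_t$ and $y_t$ orthogonal to $z_1,\dots,z_t$. At the end, choose the remaining vectors orthogonal to $z_1,\dots,z_n$. This is possible since $n+k\le2k$. Then $(z_t,a_j)=0$ for $j>t$, so $Pz_t$ involves only the vectors already chosen. Reversing the signs of $x_j$ and $y_j$ for all $j>n$ gives a second set $K'$ with the same answers.

The solution $\bar u$ minimizes $\|v\|$ on $K$, and $x_1+\dots+x_k\in K$. Hence $\|\bar u\|\le\sqrt k/d_{4k}$, and the component of $\bar u$ in $H$ has $W$-norm at most $d_l\|\bar u\|\le1/(4k)$. Summing the first $j$ constraints gives $(\bar u,x_j)\ge1/2$. Likewise, the solution $\bar u'$ for $K'$ satisfies $(\bar u',x_j)\le-1/2$ for $j>n$. Thus
$$\|\bar u-\bar u'\|\ge\sqrt n/d_{2k}.$$

The element $\bar b=-A\bar u$ lies in $E\oplus H$ and is orthogonal to $K-K$, so $\bar b=\sum_j\lambda_ja_j$. Its component $\bar b_E$ in $E$ satisfies $|\bar b_E|\le M\|\bar u\|/d_{4k}$. Since $(\bar b,x_j)=\lambda_j-\lambda_{j+1}$, with $\lambda_{k+1}=0$, we get $|\lambda_j|\le\sqrt k\,|\bar b_E|$. Therefore,
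$$|\bar b|\le2k|\bar b_E|\le2Mk^{3/2}d_{4k}^{-2}=:R_0.$$
The same bound holds for $K'$. Now carry out the construction with both sets dilated by $R/R_0$. Both problems then belong to the class considered, and on one of them the error is at least
$$\frac{R\sqrt n}{2R_0d_{2k}}\ge C^{-1}RM^{-1}n^{-1-s}.\qquad ∎$$

REMARK 4. The lower bounds concern the worst case over all admissible sets $K$ and, in Theorem 2, over all admissible operators. They do not exclude faster methods that exploit the structure of a particular obstacle problem.

Apart from the steps (8), the method requires the constants named in the theorems, subspaces that nearly realize the widths, and the solution of problems (12) and (13). These two problems are convex and involve neither $A$ nor $P$. Problem (12) has $n$ unknowns. In (13) we may project $m$ onto the span of $Dg_1,\dots,Dg_n$ and replace $X^2$ by its compression to this span, extended by the identity. This preserves the constraints (11) and, by Fischer's determinant inequality, does not increase $\Psi$. So (13) is a problem for a vector and a matrix of order at most $n$, whatever the dimension of $W$, and it need only be solved to within $1/30$. Our estimates do not count this auxiliary work, and their absolute constants are large. The improvement over [1, 4–9] is in the order of the number of steps as $\varepsilon\to0$ or, in Theorem 3, as $n\to\infty$.
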